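# On Shared-Seed Sampling for Spectral Model Sharding

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral model sharding replaces a weight matrix with a random matrix of rank $n$. We ask whether this can be done reproducibly, so that nearby weights and the same seed produce nearby shards. The known unbiased and collective strategies fail this requirement under every joint distribution of the sampled terms. We construct a sampler which has exactly their mean and error and is Hölder continuous in mean square, with a constant independent of the layer size. It rests on a correlated sampling theorem for subspaces: one seed rounds every matrix $0\preceq\Pi\preceq I$ of trace $n$ to a rank-$n$ projection $P$ with mean $\Pi$, so that $\mathbb E\|P-P'\|_F^2\le K\|\Pi-\Pi'\|_*$ for an absolute constant $K$. The corresponding statement for the $p$-th power of the Schatten $p$-norm holds if and only if $p\ge2$.

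## 1 Introduction

In federated learning, a client may be too weak to train the full model. Spectral sharding addresses this by sending the client $n$ of the $N$ terms of the singular value decomposition (SVD) of each layer. Korzhenkov and Louizos [13] derived optimal inclusion probabilities for these terms, both for a single unbiased shard and for the average of several clients' shards. Their criteria leave the joint distribution of the terms free, and the three designs they tested performed similarly.

These criteria concern one weight matrix at a time. Yet one often has to compare two, such as a model and its quantized copy, or the two points of a finite difference. If both are sharded with the same seed, how far apart must the shards be?

For sampling of SVD terms, the answer is discouraging. An arbitrarily small perturbation can rotate the singular vectors, and the two shards can then be as far apart as independent ones. Even the distribution of the shard is discontinuous in the weights.

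We show that this can be repaired at no cost in approximation error. The two criteria depend only on the mean of the projection onto the selected subspace, and that subspace need not be spanned by singular vectors. The problem thus becomes one of sampling subspaces with prescribed means from a common seed. For subsets, the analogous problem was solved with a constant independent of $N$ and $n$ only recently [1, 6]. We solve it for subspaces, where the two means need not commute, and determine the Schatten norms in which a solution exists.

## 2 Related Works

Benzing et al. [5] found the minimum variance of an unbiased rank-$n$ estimator. Barnes et al. [4] showed that sampling SVD terms attains it and pointed out that the minimizer is not unique. Liu [15] showed that different minimizers can behave differently under repeated multiplication. These works fix the target matrix, while we let it vary.

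Correlated sampling of a single item is classical [12]. For $n$-subsets with inclusion probabilities $\pi$, the goal is a bound $\mathbb E|\mathcal I\triangle\mathcal I'|\le K\|\pi-\pi'\|_1$. Naor et al. [17] obtained $K=O(\log n)$. Anari et al. [1] obtained $K=6$ for conditional Poisson sampling (CPS), the design used in [13], assuming a covariance inequality which Cesari and Colomboni [6] then proved. We use this inequality and adapt an argument of [1] for the diagonal part of one estimate. These samplers need a basis common to all inputs. The quantum correlated sampling of Dinur et al. [9] allows noncommuting inputs, but it prepares approximate states from shared entanglement.

The distributions we use are known. The first is the matrix angular central Gaussian law [7], whose mean projection was approximated in [8]. The second is a linear image of a determinantal measure on the Grassmannian [11]. For $n=1$ it is the real version of the GAP measure [10], whose Hölder continuity was proved in [19] with the Powers–Størmer inequality. Selection by a Poisson process comes from [2, 14]. Our contribution is a common-seed bound that is uniform in the rank and the dimension.

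## 3 Method

### 3.1 Preliminaries

Let $W=\sum_{i=1}^N\lambda_iu_iv_i^T$ with all $\lambda_i>0$. After a possible transposition, $W$ has $N$ columns. The keep ratio $r$ determines $n=\lceil Nr\rceil$, and we assume $n<N$. We write $\|\cdot\|_*$ for the nuclear norm and $\operatorname{proj}(Y)$ for the orthogonal projection onto the range of $Y$.

Both strategies of [13] can be described by a threshold $\theta>0$. For a group of $C\ge2$ clients, put
$$\varphi(x)=\min\Big\{1,\max\Big\{0,\frac{Cx-1}{C-1}\Big\}\Big\}.$$
For the unbiased strategy, put $\varphi(x)=\min\{1,x\}$. Choose $\theta$ so that the probabilities $\pi_i=\varphi(\lambda_i/\theta)$ sum to $n$. Term $i$ is selected with probability $\pi_i$ and receives the singular value $\max\{\lambda_i,\theta\}$.

Define
$$\Pi=\sum_i\pi_iv_iv_i^T,\qquad O=\sum_iu_iv_i^T,\qquad W_\theta=\sum_i(\lambda_i-\theta)_+u_iv_i^T.$$
The shard is then
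$$\hat W=W_\theta+\theta OP,\tag{1}$$
where $P$ projects onto the selected vectors $v_i$.

**Lemma 3.1.** *Let $P$ be any random rank-$n$ orthogonal projection with $\mathbb EP=\Pi$. Then (1) has rank $n$ and has the same mean and Frobenius discrepancy as the corresponding strategy of [13].*

*Proof.* Almost surely $Pv_i=v_i$ whenever $\pi_i=1$, so $W_\theta P=W_\theta$. Hence $\hat W=(W_\theta+\theta O)P$ has rank $n$. Neither $\mathbb E\hat W$ nor $\|\hat W\|_F^2=\|W_\theta\|_F^2+2\theta\|W_\theta\|_*+n\theta^2$ depends on the choice of $P$. These two quantities determine the mean squared error of one shard and of an average of independent shards. ∎

The matrix $\Pi$ lies in the Fantope $\mathcal F=\{0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi=n\}$. A *sampler* is a measurable map $(\Pi,\xi)\mapsto P(\Pi,\xi)$ into rank-$n$ orthogonal projections such that $\mathbb E_\xi P(\Pi,\xi)=\Pi$ for all $\Pi\in\mathcal F$. The law of the seed $\xi$ does not depend on $\Pi$, and we usually omit $\xi$.

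### 3.2 Sampling of SVD Terms

**Theorem 3.2.** *Let $N$ be a power of two. There are matrices $W,W'$ arbitrarily close to $I$ for which any two shards built from SVD terms as above satisfy*
$$\|\hat W-\hat W'\|_F^2=2\theta^2n(1-n/N),\qquad\theta\ge1.$$

*Proof.* Let $W$ be diagonal, with distinct entries slightly above one. Let $W'=RWR^T$, where $R$ is orthogonal with entries $\pm N^{-1/2}$. All $\pi_i$ are close to $n/N<1$, so $\theta\ge1$ and $W_\theta=0$. Every coordinate vector has squared inner product $1/N$ with every column of $R$. Thus $\operatorname{tr}PP'=n^2/N$ for any two selections. ∎

### 3.3 Sampling Distribution

We combine two distributions, each parametrized by a positive definite matrix $S$. Let $e_k(S)$ be the $k$-th elementary symmetric polynomial of its eigenvalues. A *frame* is an $N\times n$ matrix with orthonormal columns.

**Plain sketch.** The seed is a uniformly random frame $U$, and the output is $\operatorname{proj}(S^{1/2}U)$.

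**Tilted sketch.** The output has the same form, but $U$ has the density
$$f_S(U)=\binom Nn\frac{\det(U^TSU)}{e_n(S)}$$
with respect to the uniform law. The seed consists of independent uniform frames $U_1,U_2,\dots$ and the arrival times $\tau_1,\tau_2,\dots$ of an independent unit-rate Poisson process. We select the frame minimizing $\tau_k/f_S(U_k)$.

**Choice of the sketch.** For either sketch and each $\Pi\in\mathcal F$ with $0\prec\Pi\prec I$, exactly one $S$, up to scale, gives the mean $\Pi$ (Appendix A.1). We choose between the sketches according to
$$V(\Pi)=\operatorname{tr}\Pi(I-\Pi)=\mathbb E\|P-\Pi\|_F^2.$$
When $V$ is large, concentration keeps the plain sketch from moving quickly. When $V$ is bounded, the tilt suppresses the frames responsible for fast motion. The selected frame may then switch, but a switch has bounded average cost.

The full seed contains both seeds and an independent threshold, uniform on $[V_0,V_0+1]$, where $V_0$ is an absolute constant. We use the plain sketch if $V(\Pi)$ exceeds the threshold, and the tilted one otherwise. The boundary of $\mathcal F$ is handled by a limit.

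**Theorem 3.3.** *There is an absolute constant $K$ such that, for all $1\le n<N$ and all $\Pi,\Pi'\in\mathcal F$, this sampler satisfies*
$$\mathbb E\|P(\Pi)-P(\Pi')\|_F^2\le K\|\Pi-\Pi'\|_*.$$

*Proof.* See Appendix A. ∎

### 3.4 Reproducible Shards

**Theorem 3.4.** *Use this sampler in (1), for either strategy. The shards have rank $n$ and attain the optimal discrepancy of [13]. For any two full-rank matrices of the same shape, sharded with the same seed,*
$$\mathbb E\|\hat W-\hat W'\|_F^2\le\frac{K'}{r}\,\max\{\|W\|_F,\|W'\|_F\}\,\|W-W'\|_F,$$
*where $K'$ is an absolute constant.*

*Proof.* See Appendix B. ∎

No gap between singular values is required. In particular, the expectation of any Lipschitz function of the shard is locally Hölder continuous in the weights, with exponent $1/2$.

## 4 Discussion

**Tightness.** Two unbiased estimators on a common probability space have a root mean square distance at least as large as the difference of their standard deviations. Take $N=2n$ and $\varepsilon\le1/16$. Let $W=\operatorname{diag}((1-\varepsilon)I_n,\varepsilon I_n)$, whose minimum variance is $2n\varepsilon(1-\varepsilon)$, and define $W'$ with $4\varepsilon$ in place of $\varepsilon$. Any two minimum-variance estimators then have $\mathbb E\|\hat W-\hat W'\|_F^2\ge n\varepsilon$, which matches Theorem 3.4 up to a constant.

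Similarly, $W=I$ and $W'=2I$ give the lower bound $N(N/n-1)$. Thus a factor of order $N/n$ is needed when $n\le N/2$.

**Schatten norm.** For coordinate projections, $\|P-P'\|_p^p$ equals the size of the symmetric difference for every $p$. The theorem for subsets therefore has one possible matrix analogue for each $p\in[1,\infty)$. Since $\|P-P'\|_{\rm op}\le1$, Theorem 3.3 proves all those with $p\ge2$. The others are false.

**Theorem 4.1.** *Let $n=1$ and $1\le p<2$. If a sampler satisfies $\mathbb E\|P(\Pi)-P(\Pi')\|_p^p\le K_p\|\Pi-\Pi'\|_*$ on $\mathcal F$, then $K_p\ge cN^{1-p/2}$ for an absolute constant $c>0$.*

*Proof.* See Appendix C. ∎

**Limitations.** As usual in correlated sampling, the inputs must be independent of the seed. Weights trained on a shard therefore need a fresh seed. Our constants are very large, and $S$ is defined by a convex problem whose computational cost we do not analyze. Finally, our shards mix singular vectors, so the term-by-term aggregation of [13] would have to be adapted. We make no claim about training accuracy.

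## 5 Conclusion

Optimal spectral shards can be drawn for all weight matrices from one seed, with a dimension-free modulus of continuity. Achieving this requires subspaces other than spans of singular vectors, and the Hölder exponent $1/2$ cannot be improved. Finding a sampler with a small explicit constant remains open.

## A Correlated Sampling of Subspaces

The symbols $\lesssim,\gtrsim$ hide absolute constants. Let $\mathcal F^\circ=\{\Pi\in\mathcal F:0\prec\Pi\prec I\}$.

The laws of both sketches are unchanged by scaling $S$ and are equivariant under orthogonal conjugation. At a given $S$ we work in a basis where $S=\operatorname{diag}(s)$. The law of $P$ is then invariant under conjugation by diagonal sign matrices. This *sign symmetry* gives $\mathbb EP=\operatorname{diag}(\pi)$ for some $\pi$. Put
$$\nu_i=\pi_i(1-\pi_i),\qquad b_{ij}=\pi_i(1-\pi_j)+\pi_j(1-\pi_i),$$
$$Q(h)=\mathbb E\|(I-P)\operatorname{diag}(h)P\|_F^2=\sum_{i<j}\mathbb E[P_{ij}^2](h_i-h_j)^2.$$
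If $A$ is a smooth curve of invertible matrices and $U$ is fixed, then $P=\operatorname{proj}(AU)$ satisfies
$$\dot P=(I-P)LP+PL^T(I-P),\qquad L=\dot AA^{-1}.\tag{2}$$

CPS with weights $s$ selects an $n$-set $\mathcal I$ with probability $\prod_{i\in\mathcal I}s_i/e_n(s)$. Its indicators $z_i$ are negatively correlated, by Newton's inequalities. If $\pi=\mathbb Ez$ and $V=\sum_i\nu_i$, then [6, Theorem 1.1] states that
$$\operatorname{Cov}(z)\succeq\operatorname{diag}(\nu)-\nu\nu^T/V.\tag{3}$$

### A.1 Calibration

The map $S\mapsto\Pi=\mathbb EP$ is smooth because frames form a compact set. By sign symmetry, its differential has the form
$$(\dot\Pi_{ii})_i=Jh,\qquad\dot\Pi_{ij}=\kappa_{ij}\dot S_{ij}\ \ (i\ne j),\qquad\text{where }h_i=\dot S_{ii}/s_i.\tag{4}$$

**Plain sketch.** Here $\pi$ is the gradient of $\psi=\mathbb E\log\det(U^TSU)$ in the variables $y_i=\log s_i$. By (2), $h^TJh=Q(h)$.

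Let $\sigma$ have ones at positions $(i,j)$ and $(j,i)$, and zeros elsewhere. The law of $\operatorname{proj}(AU)$ depends only on $AA^T$. Applying (2) to $A=(I+t\sigma)S^{1/2}$ at $t=0$ therefore gives
$$(s_i+s_j)\kappa_{ij}=\mathbb E\operatorname{tr}[\sigma(I-P)\sigma P].\tag{5}$$

**Tilted sketch.** Given $P$, draw an $n$-set $\mathcal I$ with probability equal to the principal minor
$$\det P_{\mathcal I}=\frac{\det(U_{\mathcal I})^2\prod_{i\in\mathcal I}s_i}{\det(U^TSU)}.$$
This is a determinantal measure [16], so $\mathbb E[z_i\mid P]=P_{ii}$ and $\mathbb E[z_iz_j\mid P]=P_{ii}P_{jj}-P_{ij}^2$ for $i\ne j$. The density $f_S$ cancels the denominator, so unconditionally $\mathcal I$ is CPS with weights $s$.

Thus $\pi$ is the gradient of $\psi=\log e_n(s)$ in $y$, and $J=\operatorname{Cov}(z)$. The law of total variance gives $h^TJh\ge Q(h)$.

Rotating $S$ in the $(i,j)$ plane shows that, for $s_i\ne s_j$,
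$$\kappa_{ij}=\frac{\pi_i-\pi_j}{s_i-s_j}=\frac{e_{n-1}(s_{-ij})}{e_n(s)},$$
where $s_{-ij}$ omits the two entries. The last expression holds for all $s$ by continuity. Consequently,
$$s_j\kappa_{ij}=\Pr(z_i=0,z_j=1)=\mathbb E[(1-P_{ii})P_{jj}+P_{ij}^2].\tag{6}$$

**Inversion.** In both cases $P$ has full support, so $\kappa_{ij}>0$ and $Q(h)>0$ for nonconstant $h$. By Cauchy–Binet, $\psi(y)\ge\max_{\mathcal I}\sum_{i\in\mathcal I}y_i-\mathrm{const}$. For any $\pi\in(0,1)^N$ with sum $n$, the function $\psi(y)-\pi^Ty$ is therefore coercive and strictly convex modulo constant vectors.

This determines $s$ up to scale. By symmetry, equal $\pi_i$ give equal $s_i$, so $S$ does not depend on the eigenbasis chosen for $\Pi$. Hence $S\mapsto\Pi$ is a bijection from $\{S\succ0:\det S=1\}$ onto $\mathcal F^\circ$. By (4), it is a diffeomorphism.

### A.2 Motion at a Fixed Frame

For $c\in(0,1]$, call $S$ *$c$-regular* for a sketch if, for all $i\ne j$ and all $h$,
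$$s_j\kappa_{ij}\ge c\max\{\mathbb E[(1-P_{ii})P_{jj}],\,(1-\pi_i)\pi_j\},\qquad h^TJh\ge c\min_a\sum_i\nu_i(h_i-a)^2.$$
For $\Pi_0,\Pi_1\in\mathcal F^\circ$, put $\Delta=\Pi_1-\Pi_0$, $d=\|\Delta\|_*$ and $\Pi_t=\Pi_0+t\Delta$. Let $S_t$ be the corresponding parameter.

**Lemma A.1.** *Suppose every $S_t$ is $c$-regular. Let $\dot P_t$ be the derivative of $\operatorname{proj}(S_t^{1/2}U)$ at fixed $U$, and let $\mathbb E_t$ refer to the law of $U$ at time $t$. Then*
$$\int_0^1(\mathbb E_t\|\dot P_t\|_F^2)^{1/2}\,dt\le5\sqrt d/c.$$

*Proof.* Fix $t$. In (2) we have $L_{ij}=\dot S_{ij}/((\sqrt{s_i}+\sqrt{s_j})\sqrt{s_j})$. Expanding with sign symmetry gives
$$\tfrac12\mathbb E_t\|\dot P_t\|_F^2=\tfrac14Q(h)+\sum_{i\ne j}\Big(L_{ij}^2\,\mathbb E[(1-P_{ii})P_{jj}]-L_{ij}L_{ji}\,\mathbb EP_{ij}^2\Big).$$
Since $L_{ij}L_{ji}\ge0$, regularity and (4) bound each summand by
$$\frac{\Delta_{ij}^2}{c(s_i+s_j)\kappa_{ij}}\le\frac{\Delta_{ij}^2}{c^2b_{ij}}.$$
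Also $h^TJh=\sum_i(h_i-a)\Delta_{ii}$ for every $a$. Cauchy–Schwarz and regularity give $Q(h)\le h^TJh\le c^{-1}\sum_i\Delta_{ii}^2/\nu_i$. Altogether,
$$\mathbb E_t\|\dot P_t\|_F^2\le\frac2{c^2}\sum_{i,j}\frac{\Delta_{ij}^2}{b_{ij}}\le\frac2{c^2}\Big(\sum_{i,j}\frac{\Delta_{ij}^2}{\pi_i+\pi_j}+\sum_{i,j}\frac{\Delta_{ij}^2}{2-\pi_i-\pi_j}\Big),$$
where we used $2b_{ij}\ge(\pi_i+\pi_j)(2-\pi_i-\pi_j)$.

Let $g$ be the first sum in parentheses. Put $R_{ij}=\Delta_{ij}/(\pi_i+\pi_j)$ and $F_k=\Pi_k^{1/2}$. Then
$$g=\operatorname{tr}R(F_1+F_0)(F_1-F_0),\qquad g/2=(1-t)\|RF_0\|_F^2+t\|RF_1\|_F^2.$$
The Powers–Størmer inequality [18] states that $\|F_1-F_0\|_F^2\le d$. Hence
$$g^2\le d\,(\|RF_0\|_F+\|RF_1\|_F)^2\le\frac{dg}{2t(1-t)}.$$
The second sum is bounded in the same way, using $I-\Pi_t$. Thus $\mathbb E_t\|\dot P_t\|_F^2\le2d/(c^2t(1-t))$, and integration finishes the proof. ∎

### A.3 Plain Sketch

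Here we may replace $U$ by a standard Gaussian matrix $G$ with rows $g_l^T$.

**Lemma A.2.** *Let $G$ have $k$ columns, and let $m\ge8$ be an integer. If $\rho_l\in[0,1]$ and $\sum_l\rho_l\ge k+m$, then*
$$\big\|\operatorname{tr}(G^TSG)^{-1}\big\|_{L^4}\le\frac1{m-7}\sum_l\frac{\rho_l^2}{s_l}.$$

*Proof.* Decrease the $\rho_l$ until their sum is $k+m$. Independently of $G$, draw a set $\mathcal R$ of $k+m$ rows with these inclusion probabilities. Let $X_{\mathcal R}=G_{\mathcal R}(G_{\mathcal R}^TG_{\mathcal R})^{-1}$, padded with zero rows, and denote its rows by $x_l$.

The average $X=\mathbb E_{\mathcal R}X_{\mathcal R}$ satisfies $G^TX=I$. The minimum-norm property of the pseudoinverse, followed by Cauchy–Schwarz, gives
$$\operatorname{tr}(G^TSG)^{-1}\le\|S^{-1/2}X\|_F^2\le\sum_l\frac{\rho_l}{s_l}\,\mathbb E_{\mathcal R}|x_l|^2.$$
Fix $\mathcal R\ni l$. By rotation invariance of the singular vectors of $G_{\mathcal R}$, the variable $|x_l|^2$ is distributed as a factor in $[0,1]$ times a diagonal entry of $(G_{\mathcal R}^TG_{\mathcal R})^{-1}$. That entry has law $1/\chi^2_{m+1}$, whose $L^4$ norm is at most $1/(m-7)$. Minkowski's inequality completes the proof. ∎

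**Lemma A.3.** *There are absolute constants $V_0$ and $c>0$ such that $S$ is $c$-regular for the plain sketch whenever $V(\Pi)\ge V_0$.*

*Proof.* Scale $s$ so that the numbers $p_l=s_l/(1+s_l)$ sum to $n$. Put $\tilde\nu_l=p_l(1-p_l)=p_l^2/s_l$ and $\tilde V=\sum_l\tilde\nu_l$. Assume first that $\tilde V\ge20$.

**Two-row blocks.** Fix $i\ne j$ and define
$$T=\Big(\sum_{l\ne i,j}s_lg_lg_l^T\Big)^{-1},\qquad M=(g_a^TTg_b)_{a,b\in\{i,j\}},\qquad D=\operatorname{diag}(\sqrt{s_i},\sqrt{s_j}).$$
Apply Lemma A.2 to the rows $l\ne i,j$, with $\rho_l=p_l+\tilde\nu_l\le2p_l$ and $m=\lfloor\tilde V\rfloor-2$. It shows that $T$ exists almost surely and that $\|\operatorname{tr}T\|_{L^4}\le8$. Since $\|\chi_1^2\|_{L^4}<4$, we get $\|\operatorname{tr}M\|_{L^4}\le64$.

By the Woodbury identity, the $\{i,j\}$ block $B$ of $P$ satisfies $I-B=(I+DMD)^{-1}$. Now $I-P$ is a plain sketch of rank $N-n$ with parameter $S^{-1}$. It has the same $\tilde V$, and $M^{-1}$ takes the place of $M$. Therefore
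$$\Lambda=\max\{\|M\|_{\rm op},\|M^{-1}\|_{\rm op}\}\ge1\quad\text{satisfies}\quad\|\Lambda\|_{L^4}\le128.$$
With $B_0=\operatorname{diag}(p_i,p_j)$, monotonicity of the matrix inverse gives
$$\Lambda^{-1}B_0\preceq B\preceq\Lambda B_0,\qquad\Lambda^{-1}(I-B_0)\preceq I-B\preceq\Lambda(I-B_0).$$
The upper bounds show that $\nu_i\le128^2\tilde\nu_i$. They also show that both $\mathbb E[(1-P_{ii})P_{jj}]$ and $(1-\pi_i)\pi_j$ are $\lesssim(1-p_i)p_j$. The lower bounds and (5) give
$$s_j\kappa_{ij}\ge\mathbb E[\Lambda^{-2}](1-p_i)p_j\ge128^{-2}(1-p_i)p_j.$$
This proves the first regularity condition.

**Off-diagonal entries.** Inverting the $2\times2$ matrix, we find
$$|P_{ij}|=\frac{\sqrt{s_is_j}\,|M_{ij}|}{\det(I+DMD)}\ge\sqrt{\tilde\nu_i\tilde\nu_j}\,\frac{|M_{ij}|}{\Lambda^2}.$$
Since $\mathbb E[\,|M_{ij}|\mid T]\ge\|T\|_F/2$, Cauchy–Schwarz gives $\mathbb EP_{ij}^2\gtrsim\tilde\nu_i\tilde\nu_j(\mathbb E\|T\|_F)^2$.

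To bound the last factor, note that $\mathbb E\operatorname{tr}T=\mathbb EM_{ii}\ge\mathbb E\Lambda^{-1}\ge1/128$. Put $m'=7+\lceil256\tilde V\rceil$. Define $T'$ like $T$, but using only the first $n-m'-2$ columns of $G$, and pad it with zeros. If $n\le m'+2$, put $T'=0$.

Lemma A.2 with $\rho_l=p_l$ gives $\mathbb E\operatorname{tr}T'\le1/256$. By block inversion, $0\preceq T-T'\preceq T$ and $\operatorname{rank}(T-T')\le m'+2$. Hence
$$\mathbb E\|T\|_F\ge\frac{\mathbb E\operatorname{tr}(T-T')}{\sqrt{m'+2}}\gtrsim\tilde V^{-1/2}.$$
The second regularity condition follows:
$$h^TJh=Q(h)\gtrsim\sum_{i<j}\frac{\tilde\nu_i\tilde\nu_j}{\tilde V}(h_i-h_j)^2=\min_a\sum_i\tilde\nu_i(h_i-a)^2\gtrsim\min_a\sum_i\nu_i(h_i-a)^2.$$

**Choice of $V_0$.** Take $V_0>20\cdot128^2$. Since $V$ is concave, the set $\{\Pi\in\mathcal F^\circ:V\ge V_0\}$ is convex. If it is nonempty, it contains the maximizer $(n/N)I$, where $\tilde V=V>20$. The continuous function $\tilde V$ cannot equal $20$ on this set, because that would imply $V\le128^2\tilde V<V_0$. Thus $\tilde V>20$ throughout the set. ∎

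By concavity of $V$, Lemmas A.1 and A.3, and Minkowski's inequality, the plain sketch satisfies
$$\mathbb E\|P(\Pi_0)-P(\Pi_1)\|_F^2\lesssim d\qquad\text{if }V(\Pi_0),V(\Pi_1)\ge V_0.\tag{7}$$

### A.4 Tilted Sketch

By (3), (6) and negative correlation, every $S$ is $1$-regular for this sketch. It remains to control switches of the frame. Put
$$w=1+2(n-\operatorname{tr}P\Pi)\ge1+\|P-\Pi\|_F^2.$$

**Lemma A.4.** *If $V(\Pi)\le V_0+2$ and $\dot\Pi=\Delta$, then $\mathbb E\big[w\,|\dot f_S/f_S|\big]\lesssim\|\Delta\|_*$.*

*Proof.* We first bound the weight. We have $w=1+2\sum_j(1-\pi_j)P_{jj}$. Negative correlation gives $\mathbb E[P_{ii}P_{jj}]\le\pi_i\pi_j+\mathbb EP_{ij}^2$, which also holds trivially for $i=j$. Use $\sum_jP_{ij}^2=P_{ii}$ and sign symmetry, and then repeat the argument for $I-P$. This gives
$$\mathbb E[wP]\preceq(2V+3)\Pi,\qquad\mathbb E[w(I-P)]\preceq(2V+3)(I-\Pi).\tag{8}$$
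In particular, $\mathbb Ew^2=\mathbb Ew+2\sum_i(1-\pi_i)\mathbb E[wP_{ii}]\lesssim1$.

With $H=S^{-1/2}\dot SS^{-1/2}$, we have $\dot f_S/f_S=\operatorname{tr}H(P-\Pi)$. Call an index *low* if $\pi_i\le1/6$ and *high* if $\pi_i\ge5/6$. We split $H$ into four parts.

**Diagonal.** Let $\delta_i=\Delta_{ii}$, so that $Jh=\delta$ and $\|\delta\|_1\le\|\Delta\|_*$. Write $J=\operatorname{diag}(\nu)-\Gamma$, where $\Gamma$ has zero diagonal. By (3), $\nu\nu^T/V-\Gamma\succeq0$, and its $2\times2$ minors give $0\le\Gamma_{ij}\le2\nu_i\nu_j/V$.

Adding a constant to $h$ does not change $\operatorname{tr}H(P-\Pi)$. We may therefore write $h_i=\delta_i/\nu_i+h_i'$ with $\nu^Th'=0$. Then
$$|(Jh')_i|=\Big|\sum_j\Gamma_{ij}\delta_j/\nu_j\Big|\le2\nu_i\|\delta\|_1/V.$$
By Cauchy–Schwarz and (3),
$$\Big(\sum_i\nu_i|h_i'|\Big)^2\le V\,h'^TJh'\le2\|\delta\|_1\sum_i\nu_i|h_i'|.$$
Thus $\sum_i\nu_i|h_i|\le3\|\delta\|_1$. By (8), $\mathbb E[w|P_{ii}-\pi_i|]\lesssim\min\{\pi_i,1-\pi_i\}\le2\nu_i$, so this part contributes $\lesssim\|\Delta\|_*$.

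**Two low indices.** For a matrix $X$, let $X^\flat$ retain the off-diagonal entries with both indices low. Then $\|X^\flat\|_*\le2\|X\|_*$.

Scale $s$ so that $e_{n-1}(s)=e_n(s)$. This gives $\pi_i\le s_i$, and log-concavity gives $e_k(s)\le e_n(s)$ for $k\le n$. Moreover, $e_n(s_{-i})\le e_{n-1}(s_{-i})$. Otherwise, log-concavity and the identity $e_k(s)=e_k(s_{-i})+s_ie_{k-1}(s_{-i})$ would force $e_n(s)>e_{n-1}(s)$. Hence $s_i\le\pi_i/(1-\pi_i)\le1/5$ for low $i$.

Dividing $\prod_l(1+s_lx)$ by $(1+s_ix)(1+s_jx)$ expands $\kappa_{ij}$ in powers of $s_i$ and $s_j$. With (4), this yields
$$\Delta^\flat=\sum_{a+b\le n-1}(-1)^{a+b}\frac{e_{n-1-a-b}(s)}{e_n(s)}\,S^a\dot S^\flat S^b.$$
The term $a=b=0$ is $\dot S^\flat$. The others have total nuclear norm at most $((5/4)^2-1)\|\dot S^\flat\|_*$. Therefore
$$\|\Pi^{1/2}H^\flat\Pi^{1/2}\|_*\le\|\dot S^\flat\|_*\le\tfrac{16}7\|\Delta^\flat\|_*.\tag{9}$$
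Apply (8) to each term of the spectral decomposition of $\Pi^{1/2}H^\flat\Pi^{1/2}$. This gives $\mathbb E[w|\operatorname{tr}H^\flat P|]\lesssim\|\Delta\|_*$. Also $\operatorname{tr}H^\flat\Pi=0$.

**Two high indices.** By (4) and (6),
$$\Delta_{ij}=\sqrt{\Pr(z_i=1,z_j=0)\Pr(z_i=0,z_j=1)}\;H_{ij}.$$
This relation is unchanged when $z$ is replaced by $1-z$, which is CPS with weights $1/s_i$. Thus (9) holds for the high block with $I-\Pi$ in place of $\Pi$. The second half of (8) then gives the same bound.

**Remaining pairs.** For these, $b_{ij}\ge1/6$. By (6), $\mathbb EP_{ij}^2\le\min\{s_i,s_j\}\kappa_{ij}$, so
$$H_{ij}^2\,\mathbb EP_{ij}^2\le\frac{2\Delta_{ij}^2}{(s_i+s_j)\kappa_{ij}}\le\frac{2\Delta_{ij}^2}{b_{ij}}\le12\Delta_{ij}^2.$$
By sign symmetry, the variables $P_{ij}$ with $i<j$ are orthogonal in $L^2$. This part therefore has $L^2$ norm $\lesssim\|\Delta\|_F\le\|\Delta\|_*$. Cauchy–Schwarz and $\mathbb Ew^2\lesssim1$ complete the proof. ∎

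**Lemma A.5.** *If $V(\Pi_t)\le V_0+2$ for all $t\in[0,1]$, the tilted sketch satisfies $\mathbb E\|P(\Pi_0)-P(\Pi_1)\|_F^2\lesssim d$.*

*Proof.* Consider two positive continuous densities $f,f'$ on frames, and put $\epsilon=\frac12\int|f-f'|$. The pairs $(U_k,\tau_k)$ form a Poisson process. A point $(U,\tau)$ is selected for both densities if no point lies in
$$\Big\{(U',\tau'):\ \tau'<\tau\max\Big(\frac{f(U')}{f(U)},\frac{f'(U')}{f'(U)}\Big)\Big\}.$$
This region has mass at most $\tau(1+\epsilon)/\min\{f(U),f'(U)\}$. Integrating over $\tau$, a common selection has density at least $\min\{f,f'\}/(1+\epsilon)$. The case $f=f'$ shows that the selected frame $U_f$ has density $f$. Consequently, for any $F\ge0$,
$$\mathbb E[F(U_f)\,;\,U_f\ne U_{f'}]\le\int F|f-f'|+\epsilon\int Ff.\tag{10}$$

Divide $[0,1]$ at the points $t_k=k/m$, and let $U^{(k)}$ be the frame selected at $t_k$. Put
$$P_k=\operatorname{proj}(S_{t_k}^{1/2}U^{(k)}),\qquad P_k^-=\operatorname{proj}(S_{t_k}^{1/2}U^{(k-1)}),\qquad\ell=\sum_{k=1}^m\|P_k^--P_{k-1}\|_F.$$
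Projections and densities are smooth in $(t,U)$ on a compact set. Minkowski's inequality and Lemma A.1 therefore give $\limsup_{m\to\infty}\mathbb E\ell^2\le25d$.

If the frame never switches, then $\|P_m-P_0\|_F\le\ell$. If the first and last switches occur at steps $a$ and $b$, then
$$\|P_m-P_0\|_F\le\ell+\|P_a^--\Pi_{t_a}\|_F+\|\Delta\|_F+\|\Pi_{t_b}-P_b\|_F.$$
Since $\|\Delta\|_F^2\le d$, in both cases
$$\tfrac14\|P_m-P_0\|_F^2\le\ell^2+d+\sum_{k:\,U^{(k)}\ne U^{(k-1)}}\big(\|P_k^--\Pi_{t_k}\|_F^2+\|P_k-\Pi_{t_k}\|_F^2\big).$$
Apply (10) in both directions with $F(U)=\|\operatorname{proj}(S_{t_k}^{1/2}U)-\Pi_{t_k}\|_F^2\le w$. The expected contribution of step $k$ is at most
$$\frac{2+V(\Pi_{t_k})}m\,\mathbb E_{t_k}\big[w|\dot f/f|\big]+O(m^{-2}).$$
The remainder may depend on the segment, but it is uniform in $k$. Sum over $k$, use Lemma A.4, and let $m\to\infty$. ∎

### A.5 Combining the Sketches

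Let $\Pi_0,\Pi_1\in\mathcal F^\circ$ with $V(\Pi_0)\le V(\Pi_1)$. If $V(\Pi_0)\ge V_0+1$, apply (7).

Otherwise, the identity $V(\Pi_t)-V(\Pi_0)=t\operatorname{tr}\Delta(I-\Pi_t-\Pi_0)$ gives $|V(\Pi_t)-V(\Pi_0)|\le d$. Any random projections $P_0,P_1$ with means $\Pi_0,\Pi_1$ therefore satisfy
$$\mathbb E\|P_0-P_1\|_F^2\le3\big(V(\Pi_0)+V(\Pi_1)+d\big)\lesssim1+d.\tag{11}$$
This settles the case $d\ge1$.

For $d<1$, condition on the threshold. If both inputs use the plain sketch, apply (7). If both use the tilted sketch, apply Lemma A.5. They use different sketches with probability at most $d$, and then (11) bounds the conditional cost by a constant. This proves the theorem on $\mathcal F^\circ$.

For a boundary point $\Pi$, put $\Pi^{(k)}=(1-4^{-k})\Pi+4^{-k}(n/N)I$. The increments of $P(\Pi^{(k)})$ have summable $L^2$ norms, so the sequence converges almost surely. Define $P(\Pi)$ as its limit, and as a fixed projection on the exceptional null set. This map is jointly measurable. The rank, the mean and the bound all pass to the limit. ∎

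## B From Projections to Shards

Lemma 3.1 gives the first claim of Theorem 3.4. For the second, assume $\theta\ge\theta'$ and put
$$\varepsilon=\|W-W'\|_F,\qquad\eta=\sqrt N\varepsilon/\theta,\qquad|W|=(W^TW)^{1/2}.$$
The function $\varphi$ is $2$-Lipschitz. It is convex on $[0,1]$ with $\varphi(0)=0$, and it satisfies $\varphi(x)\le x$. We bound the four terms of
$$\hat W-\hat W'=(W_\theta-W'_\theta)+\theta(O-O')P+\theta O'(P-P')+\big(W'_\theta+\theta O'P'-\hat W'\big).$$

**Soft thresholding.** The map $W\mapsto W_\theta$ is the proximal map of $\theta\|\cdot\|_*$. The first term therefore has Frobenius norm at most $\varepsilon$.

**Polar factors.** Since $\Pi\preceq|W|/\theta$ and $\langle W',O-O'\rangle\le0$,
$$\mathbb E\|(O-O')P\|_F^2\le\frac2\theta\langle W,O-O'\rangle\le\frac2\theta\langle W-W',O-O'\rangle\le4\eta.$$

**Projections.** Let $\Pi''=\varphi(|W'|/\theta)$. We have $\||W|-|W'|\|_F\le\sqrt2\,\varepsilon$ by [3]. A scalar function keeps its Lipschitz constant on symmetric matrices in the Frobenius norm, so $\|\Pi-\Pi''\|_*\le3\eta$.

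Also $\Pi'-\Pi''\succeq0$, and its trace equals $\operatorname{tr}(\Pi-\Pi'')\le3\eta$. Hence $\|\Pi-\Pi'\|_*\le6\eta$, and Theorem 3.3 gives $\mathbb E\|P-P'\|_F^2\le6K\eta$.

**Change of the threshold.** The last term equals $(\sum_ia_iu_i'v_i'^T)P'$, where $a_i=\max\{\lambda_i',\theta\}-\max\{\lambda_i',\theta'\}\in[0,\theta]$. We claim that $\pi_i'a_i\le\theta(\pi_i'-\pi_i'')$.

- If $\lambda_i'\ge\theta$, then $a_i=0$.
- If $\theta'\le\lambda_i'<\theta$, then $\pi_i'=1$ and $\pi_i''\le\lambda_i'/\theta$.
- If $\lambda_i'<\theta'$, convexity gives $\pi_i''\le(\theta'/\theta)\pi_i'$.

The mean squared norm of this term is thus $\sum_i\pi_i'a_i^2\le\theta^2\operatorname{tr}(\Pi'-\Pi'')\le3\theta^2\eta$.

Together, these bounds give $\mathbb E\|\hat W-\hat W'\|_F^2\lesssim\varepsilon^2+\theta\sqrt N\varepsilon$. From $n=\sum_i\pi_i\le\sqrt N\|W\|_F/\theta$ we get $\theta\sqrt N\le\|W\|_F/r$. Finally, $\varepsilon\le2\max\{\|W\|_F,\|W'\|_F\}$. ∎

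## C Schatten Norms with $p<2$

Let $G$ be an $N\times N$ standard Gaussian matrix with first column $g$. Obtain $G'$ by replacing $g$ with an independent copy $g'$. Take both independent of the seed, and put
$$\Pi=GG^T/\|G\|_F^2,\qquad\Pi'=G'G'^T/\|G'\|_F^2.$$
Then
$$\|\Pi-\Pi'\|_*\le\frac{2|g|^2}{\|G\|_F^2}+\frac{2|g'|^2}{\|G'\|_F^2},$$
so $\mathbb E\|\Pi-\Pi'\|_*\le4/N$.

Let $P=P(\Pi)$, $P'=P(\Pi')$, $x=|Pg|$ and $x'=|P'g|$. Since $P'$ is independent of $g$, we have $\mathbb Ex'^2=1$ and $\mathbb Ex'^4=3$.

The norm and direction of $G$ are independent, and $\mathbb E\operatorname{tr}(GG^T)^2=N^2(2N+1)$. Unbiasedness and symmetry among the columns therefore give
$$\mathbb Ex^2=\mathbb E\,g^T\Pi g=\frac1N\,\mathbb E\frac{\operatorname{tr}(GG^T)^2}{\|G\|_F^2}=\frac{N(2N+1)}{N^2+2}\ge\frac53.$$

The projection $P$ depends on $G$ only through $GG^T$. Given this matrix, $g$ is distributed as $(GG^T)^{1/2}$ applied to a uniform unit vector. Hence $\mathbb Ex^4\le3N^{-2}\,\mathbb E\|G\|_{\rm op}^4\lesssim1$.

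Now $|x-x'|\le\|P-P'\|_{\rm op}|g|$ and $x^2-x'^2\le|x-x'|^{1/2}(x+x')^{3/2}$. By the Cauchy–Schwarz and Hölder inequalities,
$$\frac49\le\mathbb E\|P-P'\|_{\rm op}\cdot\mathbb E\big[|g|(x+x')^3\big]\lesssim\sqrt N\,\mathbb E\|P-P'\|_{\rm op}.$$
Jensen's inequality then yields
$$N^{-p/2}\lesssim\mathbb E\|P-P'\|_p^p\le4K_p/N,$$
which proves Theorem 4.1. ∎
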